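# BLIND LINEARIZATION OF POLYNOMIAL MIXTURES OF WHITE GAUSSIAN SIGNALS HAS DOUBLY EXPONENTIAL WORST-CASE SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial mixture of Gaussian sources that has a polynomial inverse can, in principle, be linearized blindly by restoring Gaussianity. This paper studies how many independent samples this takes in the worst case. We consider $N$ sources and an inverse of order at most $L\ge2$, with no further restriction on the order or conditioning of the mixture. For large $N$, the answer is $\exp(L^{\Theta(N)})$. With at most $\exp(L^{cN})$ samples, every method leaves 99% of the source power unrecovered on some mixture. For $L=2$, this holds even if the inverse has bounded coefficients and is triangular in an unknown ordering of the sensors. Conversely, $\exp(L^{2N})$ samples suffice. For fixed $L$, the distribution of the observations can be learned from only polynomially many samples.

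***Index Terms***— Blind Source Separation, Polynomial Mappings, Gaussianization, Sample Complexity, Minimax Lower Bounds

## 1. INTRODUCTION

Many nonlinear mappings preserve a Gaussian distribution. They were studied by Linnik and Èidlin [2, 3], and rotations by a signal-dependent angle are a standard obstacle to nonlinear source separation [4]. Ehsandoust et al. [1] proved that invertible polynomials do not have this ambiguity: if such a mapping sends a Gaussian vector to a Gaussian vector, it is affine.

**Application to nonlinear blind source separation (BSS):** Suppose that we observe

$$x=f(s),\qquad s\sim\gamma=\mathcal N(0,I_N),\tag{1}$$

where $f$ is an unknown polynomial mapping whose inverse $g$, the *compensator*, is a polynomial of order at most $L$. The method of [1] fits a polynomial of order $L$ so that its output is Gaussian, with the aim of leaving only a linear mixture. A quadratic compensator has $O(N^3)$ coefficients, so one might expect a moderate amount of data to suffice.

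We show that, for temporally white sources, the worst-case number of samples is doubly exponential in $N$. The lower bound covers every method, regardless of its cost function and running time. Below this number, almost none of the source power can be guaranteed to be recovered. We also prove a doubly exponential upper bound.

Buchholz et al. [5, App. E] observed that identifiability for polynomials does not pass to the functions they approximate. That observation concerns unbounded order, whereas our compensators can be quadratic. Finite-sample guarantees such as [6] rely on auxiliary variables. The closest lower bound we know is due to Chen et al. [7, Thm. B.1]: learning the parameters of one quadratic form in $N$ Gaussian variables can take $\exp(\Omega(N))$ samples. Their model is non-invertible and bounds the order of the mixture, so neither result implies the other.

Our construction uses several known ideas. A Gaussian covariance has a triangular factorization in every ordering, a familiar ambiguity in causal discovery (see, e.g., [8]). Extra variables can lower the order of a polynomial mapping [9], and nearly noiseless coordinates can serve as memory in an invertible model [10]. Reciprocals can be computed by rapidly converging multiplicative iterations [11]. We combine these to obtain mixtures whose distributions are doubly exponentially close but whose sources are very different.

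Section 2 proves the lower bounds and Section 3 the upper bound. Section 4 evaluates an example with 40 sources, and Section 5 discusses what remains open.

## 2. THEORETICAL BASIS

Throughout, *order* means total degree, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathbb C$ is identified with $\mathbb R^2$. A source mean and a nonsingular source covariance can be absorbed into $f$.

**Definition.** Let $\mathcal G_{N,L}$ be the set of polynomial mappings $g:\mathbb R^N\to\mathbb R^N$ of order at most $L$ that have a polynomial inverse. Let $P_g$ be the law of $g^{-1}(s)$. The *linearization error* of a measurable mapping $\hat g:\mathbb R^N\to\mathbb R^N$ is

$$\mathcal E(\hat g,g)=\inf_{A,b}\int|g(x)-A\hat g(x)-b|^2\,dP_g(x)\in[0,N].\tag{2}$$

The *minimax error* is

$$\mathcal R_n(N,L)=\inf_{\hat g}\ \sup_{g\in\mathcal G_{N,L}}\mathbb E\,\mathcal E(\hat g,g),\tag{3}$$

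where $\hat g$ is computed, possibly with randomization, from $n\ge1$ independent samples of $P_g$.

Thus (2) is the source power still missing after an ideal linear separation stage. Discarding the observations gives error $N$.

We call $g$ *triangular* if, after some reordering of the coordinates, $g_j(x)=a_jx_j+Q_j(x_1,\dots,x_{j-1})$ with polynomials $Q_j$ and constant *diagonal coefficients* $a_j\ne0$. Such a mapping has a polynomial inverse. The ordering is not given to the estimator.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $c,C,N_0>0$ such that the following hold for $N\ge N_0$.*

*(i) If $L\ge2$ and $n\le\exp(L^{cN})$, then $\mathcal R_n(N,L)\ge(1-\alpha)N$.*

*(ii) For $L=2$, this remains true when the supremum in (3) is restricted to triangular compensators whose coefficients are at most $C$ in absolute value and whose diagonal coefficients are at least $1$.*

**Theorem 2.** *Fix $N\ge12$ and $L\ge2$, and let*

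$$D=\max\{L^{\lfloor N/2\rfloor-3},\ (L-1)^{N-L-4}\}.$$

*Then $\mathcal R_n(N,L)\ge n^{-2/D}$ for all sufficiently large $n$.*

The proofs first reduce the problem to generating random points very close to the unit circle, and then generate such points with few coordinates.

### 2.1. From the unit circle to indistinguishable mixtures

A *noisy program* of order $L$ is a recursion

$$w_j=Q_j(w_1,\dots,w_{j-1})+\sigma_j\xi_j,\tag{4}$$

where the $Q_j$ are polynomials of order at most $L$, the noise levels $\sigma_j$ are positive, and the $\xi_j$ are independent standard normal variables. We call the $w_j$ *registers*. Solving (4) for the noises gives a triangular mapping $\xi(w)$ of order at most $L$.

**Lemma 1.** *Let $q,m\ge1$ and $N_1=2^{q+1}m$. Consider a noisy program of order $L\ge2$ with at most $N-N_1$ registers. Let $\omega_1,\dots,\omega_q$ be functions of $w$ that are independent and identically distributed, with modulus $1$ and real mean $\rho$. Write $\omega^a=\prod_j\omega_j^{a_j}$. Suppose that, for some complex affine functions $\ell_a$, the event*

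$$G=\{\,|\ell_a(w)-\omega^a|\le\eta\ \text{ for all }a\in\{-1,0,1\}^q\,\}$$

*has probability at least $1-\eta$. Then, with $\beta=\sqrt{(1+\rho^2)/2}$,*

$$\mathcal R_n(N,L)\ge N_1\Big[1-\Big(\frac{1+\beta}{2}\Big)^q\Big]-12N^3\sqrt{n\eta}.\tag{5}$$

*The bound already holds for the $2^q$ triangular compensators $g_e$ in (7).*

*Proof.* We may assume $\sqrt{n\eta}\le1/(12N^2)$, since otherwise (5) is trivial. Add registers $w_j=\xi_j$ until there are $N-N_1$ of them. Put $K=2^q$ and write $x=(w,z)$ with $z\in\mathbb C^{Km}$.

*Step 1: the compensators.* For $|\omega|=1$, let

$$M_0(\omega)=\begin{pmatrix}1&0\\-\omega&\sqrt2\end{pmatrix},\qquad M_1(\omega)=\begin{pmatrix}\sqrt2&-\bar\omega\\0&1\end{pmatrix}.$$

Their ratio is the unitary matrix

$$U(\omega)=M_1M_0^{-1}=\frac1{\sqrt2}\begin{pmatrix}1&-\bar\omega\\ \omega&1\end{pmatrix}.\tag{6}$$

For $e\in\{0,1\}^q$, let $M_e=\bigotimes_jM_{e_j}(\omega_j)$. This matrix is triangular after a reordering of the coordinates. Its diagonal entries are constants in $[1,2^{q/2}]$, and each nonzero off-diagonal entry is a constant times some $\omega^a$. Replace $\omega^a$ by $\ell_a(w)$ in those entries to obtain $\tilde M_e$. Define

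$$g_e(x)=\big(\xi(w),(I_m\otimes\tilde M_e)z\big),\qquad g_e^*(x)=\big(\xi(w),\zeta_e\big),\quad \zeta_e=(I_m\otimes M_e)z.\tag{7}$$

Each $g_e$ is triangular of order at most $L$, so it belongs to $\mathcal G_{N,L}$.

By (6), every $M_eM_{e'}^{-1}$ is unitary and depends only on $w$. Hence there is one law $P^*$ of $x$ under which each $g_e^*(x)$ is standard normal. Also, $|\zeta_e|$ does not depend on $e$; we write it as $|\zeta|$.

*Step 2: a common part of the laws.* Let $\epsilon=N^2\eta\le1$. On $G$, using Frobenius norms,

$$\|\tilde M_eM_e^{-1}-I\|\le\eta\,\|M_e\|_F\|M_e^{-1}\|_F=2^{3q/2}\eta\le\epsilon.$$

Since $\det\tilde M_e=\det M_e$, it follows that on $G$

$$|g_e-g_e^*|\le\epsilon|\zeta|,\qquad \frac{dP_{g_e}}{dP^*}=e^{(|g_e^*|^2-|g_e|^2)/2}\ge e^{-2\epsilon|\zeta|^2}.\tag{8}$$

Define $d\mu=1_G\,e^{-2\epsilon|\zeta|^2}dP^*$. Then $\mu\le P^*$ and $\mu\le P_{g_e}$ for every $e$. The missing mass $\Delta=1-\mu(\mathbb R^N)$ satisfies

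$$\Delta\le\eta+2\epsilon N\le3N^3\eta\le\tfrac12.$$

*Step 3: correlations between the candidate sources.* Stack the $g_e^*$ into a vector $\Phi\in\mathbb R^{KN}$, and let $\Gamma$ be its covariance under $P^*$. The copies of $\xi$ are uncorrelated with all the $\zeta_e$. They contribute the eigenvalue $K$ with multiplicity $N-N_1$, and otherwise zeros.

The vector $\zeta_{e'}$ is standard normal and independent of $w$. Thus the cross-covariance of $\zeta_e$ and $\zeta_{e'}$ is the real form of $I_m\otimes\mathbb E[M_eM_{e'}^{-1}]$. By (6), $\bar U=\mathbb EU(\omega_1)$ is real and has norm $\beta$. By independence of the $\omega_j$, the covariance of $(\zeta_e)_e$ is, after reordering,

$$I_{2m}\otimes\begin{pmatrix}I&\bar U^T\\ \bar U&I\end{pmatrix}^{\otimes q}.$$

Its norm is $(1+\beta)^q\le K$. The sum of the $N$ largest eigenvalues of $\Gamma$ is therefore at most

$$(N-N_1)K+N_1(1+\beta)^q.\tag{9}$$

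*Step 4: no output fits all candidates.* Fix a measurable $\hat g$. Let $V$ be the space of functions $v^T\hat g+b$ that lie in $L^2(\mu)$. It has an orthonormal basis $\psi_0,\dots,\psi_{N'}$ with $\psi_0$ constant and $N'\le N$. For a vector function $F$, let $\operatorname{dist}(F)^2$ be the sum of the squared $L^2(\mu)$ distances of its entries from $V$.

By (8), $\operatorname{dist}(g_e)\ge\operatorname{dist}(g_e^*)-\epsilon\sqrt N$. As $\operatorname{dist}(g_e^*)\le\sqrt N$ and $\mu\le P_{g_e}$,

$$\mathcal E(\hat g,g_e)\ge\operatorname{dist}(g_e)^2\ge\operatorname{dist}(g_e^*)^2-2\epsilon N.\tag{10}$$

Let $\mathcal T\psi=\int\Phi\psi\,d\mu$. Then

$$\sum_e\operatorname{dist}(g_e^*)^2=\int|\Phi|^2d\mu-|\mathcal T\psi_0|^2-\sum_{j\ge1}|\mathcal T\psi_j|^2.$$

Each entry $\phi$ of $\Phi$ is standard normal under $P^*$. The Cauchy–Schwarz inequality for the measure $P^*-\mu$ gives $\int\phi^2d\mu\ge1-\sqrt{3\Delta}$ and $(\int\phi\,d\mu)^2\le\Delta$. Since $\psi_0^2\le2$, the first two terms together are at least $KN(1-4\sqrt\Delta)$.

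Next, $\mathcal T\mathcal T^*=\int\Phi\Phi^Td\mu\preceq\Gamma$. By Ky Fan's maximum principle, the last sum is at most (9). With (10), we get for every $\hat g$

$$\frac1K\sum_e\mathcal E(\hat g,g_e)\ge N_1\Big[1-\Big(\frac{1+\beta}2\Big)^q\Big]-4N\sqrt\Delta-2\epsilon N.\tag{11}$$

*Step 5: sampling.* Each $P_{g_e}^{\otimes n}$ dominates $\mu^{\otimes n}$, whose mass is at least $1-n\Delta$. Integrate (11) against $\mu^{\otimes n}$ and over any randomization. The expected error of an estimator, averaged over $e$, is then at least the right side of (11) minus $Nn\Delta$. Finally,

$$4N\sqrt\Delta+2\epsilon N+Nn\Delta\le(7+2+3)N^3\sqrt{n\eta}.\qquad\square$$

### 2.2. Computing points near the circle

The function $\Omega(\tau)=(1+\mathrm i\tau)/(1-\mathrm i\tau)$ maps the real line into the unit circle. We approximate it by an *exact program*, in which each register is a polynomial of order at most $L$ in the inputs and the earlier registers, without noise.

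**Lemma 2.** *Let $r\ge1$ and $B>0$. Let $(k,D)=(2r+1,L^r)$ or, if $L\ge3$, let $(k,D)=(r+L-1,(L-1)^r)$. Put $\theta=(B/(1+B))^D$. There are an exact program of order $L$, with inputs $\tau_1,\dots,\tau_q$ and $qk+3^q-2q-1$ registers, and affine functions $\ell_a$ of its registers, such that*

$$\Big|\ell_a-\prod_j\Omega(\tau_j)^{a_j}\Big|<3^q\theta\quad\text{for all }a\in\{-1,0,1\}^q\text{ whenever }\max_j\tau_j^2\le B.$$

*For $L=2$, the register values on these inputs are bounded in terms of $q$ alone. So is the sum of the absolute coefficients of each step and of each $\ell_a$.*

*Proof.* Consider one input $\tau$. Put $b=1+\tau^2$, $y_0=1/(1+B)$ and $u=1-by_0$. If $\tau^2\le B$, then $0\le u\le B/(1+B)$.

For the first choice of $(k,D)$, compute $u_0=u,u_1,\dots,u_{r-1}$ and $y_1,\dots,y_r$ by

$$u_{j+1}=u_j^L,\qquad y_{j+1}=y_j(1+u_j+\dots+u_j^{L-1}).\tag{12}$$

By induction, $1-by_j=u^{L^j}$.

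For the second choice, store $b,b^2,\dots,b^{L-2}$ and then compute

$$y_{j+1}=y_j\sum_{l=0}^{L-2}(1-by_j)^l.$$

This is a combination of the terms $b^ly_j^{l+1}$, so its order in the registers is at most $L$. It gives $1-by_{j+1}=(1-by_j)^{L-1}$.

In both cases $y_r=(1-u^D)/(1+\tau^2)$. Store $\tau y_r$ in the $k$th register. Since $\Omega(\tau)=2(1+\mathrm i\tau)/(1+\tau^2)-1$,

$$|2y_r-1+2\mathrm i\tau y_r-\Omega(\tau)|\le2\theta\qquad(\tau^2\le B).\tag{13}$$

Do this for each input. Let $\ell_a$ be the corresponding product of the approximations in (13), conjugated where $a_j=-1$. There are $(3^q-2q-1)/2$ conjugate pairs of products with at least two factors. Each pair is obtained from a shorter product by two quadratic steps, for its real and imaginary parts. The error is at most $(1+2\theta)^q-1\le(3^q-1)\theta$.

The last assertion follows from these formulas and from $0\le u_j,y_j\le1$ and $|\tau y_r|\le1$. $\square$

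We now turn this into a noisy program. Take the inputs to be registers $\tau_j=\lambda\xi_j$, with $0<\lambda\le1$, and give all other registers noise level $\sigma$. This uses $q(k-1)+3^q-1$ registers.

For fixed noises, the registers tend to their exact values as $\sigma\to0$. Moreover, $\Pr(\max_j\tau_j^2>B)\le qe^{-B/(2\lambda^2)}$. By Fatou's lemma, for sufficiently small $\sigma>0$ the hypotheses of Lemma 1 hold with $\omega_j=\Omega(\tau_j)$ and

$$\eta=3^q\max\{\theta,\ e^{-B/(2\lambda^2)}\}.\tag{14}$$

The mean is $\rho=\mathbb E[2/(1+\lambda^2t^2)]-1$, where $t$ is standard normal. Jensen's inequality gives $\rho\ge0$. The Cauchy–Schwarz inequality gives $\mathbb E[t^2/(1+\lambda^2t^2)]\ge1/(1+3\lambda^2)$. Hence

$$0\le\rho\le1-\lambda^2/2.\tag{15}$$

### 2.3. Keeping the coefficients bounded

A small $\sigma$ produces large coefficients in $\xi(w)$. For Theorem 1(ii), we keep every noise level equal to $1$ and amplify the input instead. The amplifier must saturate, so that its output is almost never much larger than its typical size.

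**Lemma 3.** *There are absolute constants $C_1$ and $\rho_1<1$ with the following property. For large $r$, put $T=2^{r/4}$. There are a number $\Lambda\ge2^{2^r}$ and a quadratic noisy program, with at most $C_1r$ registers, unit noise levels and coefficients bounded by $50$, whose last register $W$ satisfies:*

*(a) $|W/\Lambda|\le2T$ whenever all noises have modulus at most $T$;*

*(b) $\mathbb E\,\Omega(W/\Lambda)$ is real and has modulus at most $\rho_1$.*

*Proof.* Let $S=100T$, and let $G_1$ be the event that all noises have modulus at most $T$. Each occurrence of $\xi,\xi',\xi''$ in a new step denotes a fresh noise.

Start with $Y=50+\xi$. For rounds $j=0,\dots,\lceil\log_{1.05}S\rceil-1$, compute

$$Z=Y^2+\xi',\qquad Y^+=\tfrac32Y-\frac{YZ}{2S^2}+\xi'',$$

and use $Y^+$ as the next $Y$. Let $\varphi(y)=(3y-y^3)/2$. If $|Y|\le1.1S$, then

$$|Y^+-S\varphi(Y/S)|\le2\max(|\xi'|,|\xi''|).\tag{16}$$

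Since $|\varphi|\le1$ on $[-1.1,1.1]$, the bound $|Y|\le1.1S$ holds throughout on $G_1$.

Let $G_2$ be the event that the initial noise is nonnegative and that, for every $j$, both noises of round $j$ have modulus at most $1.05^j$. Its probability is at least

$$c_0=\tfrac12\prod_{j\ge0}\Pr(|\xi|\le1.05^j)^2>0.$$

Put $b_j=\min(50\cdot1.05^j,\,0.9S)$. On $G_1\cap G_2$, the right side of (16) is at most $0.04b_j$. By concavity, $\varphi(y)\ge1.09b$ whenever $0<b\le0.9$ and $b\le y\le1.1$. Thus $Y\ge b_j$ implies $Y^+\ge1.05b_j\ge b_{j+1}$. On $G_1\cap G_2$, these rounds therefore end with $Y/S\in[0.9,1.1]$.

Now perform $r$ further rounds. If the current scale is $S'$, initially $S$, compute

$$Z=Y^2+\xi',\qquad Y^+=2Z-Z^2/S'^2+\xi'',$$

and change the scale to $S'^2$. On $G_1$, the normalized value $y=Y/S'$ becomes

$$y^+=1-(1-y^2-\delta')^2+\delta'',\qquad|\delta'|,|\delta''|\le0.01.$$

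This update maps each of the intervals $[-1.1,1.1]$ and $[0.9,1.1]$ into itself. The final scale is $\Lambda=S^{2^r}$.

Finish with the registers $t=\xi'$ and $W=Yt+\xi''$. There are $O(r)$ registers in total, and (a) follows from $|Y|\le1.1\Lambda$ on $G_1$.

Given $Y$, the variable $\tau=W/\Lambda$ is centered normal with variance $(Y^2+1)/\Lambda^2$, so $\mathbb E\,\Omega(\tau)$ is real. This variance lies in $[0.8,1.3]$ on $G_1\cap G_2$, an event of probability at least $c_0/2$ for large $r$. Hence $\Pr(1/2\le|\tau|\le1)$ is bounded below by a positive absolute constant. For such $\tau$, $|\operatorname{Re}\Omega(\tau)|\le0.6$, which proves (b). $\square$

### 2.4. Proofs of the lower bounds

*Proof of Theorem 1.* In each part we choose a fixed $q=q(\alpha)$ and an integer $r=\lfloor c'N\rfloor$ with $c'=c'(\alpha)>0$. With $D=L^r$, we satisfy the hypotheses of Lemma 1 using at most $\alpha N/4+3^q$ registers, with

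$$\Big(\frac{1+\beta}2\Big)^q\le\frac\alpha3,\qquad\eta\le e^{-\sqrt D/6}.\tag{17}$$

This suffices. Taking $m$ as large as possible gives $N_1\ge(1-\alpha/3)N$ for large $N$. If $n\le e^{\sqrt D/12}$, the subtracted term in (5) is at most $12N^3e^{-\sqrt D/24}$, which tends to zero uniformly in $L$. So for large $N$, (5) is at least

$$(1-\alpha/3)^2N-\alpha N/3\ge(1-\alpha)N.$$

Also, $\sqrt D/12\ge L^{r/2-4}\ge L^{cN}$ for $c=c'/3$ and large $N$.

(i) Use the Gaussian inputs of Section 2.2 with $\lambda=1$. By (15), $\beta<0.8$. Choose $q$ with $0.9^q\le\alpha/3$, and use the first program of Lemma 2 with $r=\lfloor\alpha N/(8q)\rfloor$ and $B=\sqrt D$. There are $2qr+3^q-1$ registers. Since $\theta\le e^{-D/(1+B)}$, (14) gives $\eta\le3^qe^{-\sqrt D/2}$. Thus (17) holds for large $N$.

(ii) Choose $q$ so that the first inequality in (17) holds whenever $|\rho|\le\rho_1$. Let $r=\lfloor\alpha N/(4q(C_1+2))\rfloor$. Take $q$ independent copies of the program of Lemma 3, with outputs $W_j=\Lambda\tau_j$, and put $\omega_j=\Omega(\tau_j)$.

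Take the exact program of Lemma 2 with $L=2$ and $B=4T^2=4\sqrt D$. Subtract from each register its value at zero input. The resulting steps $Q_j$ have no constant term, and their coefficients remain bounded in terms of $q$. Append these steps as

$$w_j=\Lambda Q_j(w/\Lambda)+\xi_j,$$

with the $W_j$ as inputs, and read the $\ell_a$ from $w/\Lambda$. The total number of registers is at most $q(C_1+2)r+3^q$.

The rescaling leaves linear coefficients unchanged and divides quadratic ones by $\Lambda$. Consequently the compensators (7) have coefficients bounded in terms of $q$ and diagonal coefficients at least $1$.

With probability at least $1-Ne^{-\sqrt D/2}$, all noises have modulus at most $T$. Then $\tau_j^2\le B$, and $w/\Lambda$ follows the exact program with a perturbation of at most $T/\Lambda$ per step. Within distance $1$ of the exact values, each step is $C_qT$-Lipschitz in the maximum norm, where $C_q$ depends only on $q$. By induction, the accumulated error is at most

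$$(C_qT+1)^NT/\Lambda\le2^{O(N^2)-D}\le e^{-\sqrt D}$$

for large $N$; in particular, it stays below $1$. Finally, $\theta\le e^{-\sqrt D/5}$. Hence $\eta=e^{-\sqrt D/6}$ is admissible for large $N$. $\square$

*Proof of Theorem 2.* Take $q=m=1$ and the Gaussian input of Section 2.2. This requires $k+5\le N$, so one of the two programs of Lemma 2 attains the stated $D$. Note that $D\ge8$. By (15), the main term of (5) satisfies

$$2(1-\beta)\ge1-\beta^2=\frac{1-\rho^2}2\ge\frac{\lambda^2}4.$$

For $n\ge2$, put $B=n^{-3/(2D)}$ and $\lambda^2=B/(3\ln n)$. Then (14) gives $\eta=3n^{-3/2}$, and

$$\mathcal R_n(N,L)\ge\frac{n^{-3/(2D)}}{12\ln n}-21N^3n^{-1/4}.$$

Since $3/(2D)<1/4$, this exceeds $n^{-2/D}$ for large $n$. $\square$

## 3. PROPOSED ALGORITHM

We now show that doubly exponentially many samples suffice, with no bound on the coefficients. The estimator is Yatracos' minimum distance estimator [12]; no computational efficiency is claimed.

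By the chain rule, the Jacobian determinant of $g\in\mathcal G_{N,L}$ has a polynomial reciprocal, so it is constant. The density of $P_g$ is therefore proportional to $e^{-|g(x)|^2/2}$.

Let $\mathcal A$ be the class of sets $\{Q>0\}$, where $Q$ is a polynomial of order at most $2L$. It contains every set on which one of these densities exceeds another. Thus the total variation distance is

$$\mathrm{TV}(P_g,P_{g'})=\sup_{F\in\mathcal A}|P_g(F)-P_{g'}(F)|.$$

With $\hat P_n$ the empirical measure, choose $\hat g\in\mathcal G_{N,L}$ to minimize, within $1/n$,

$$\sup_{F\in\mathcal A}|P_{\hat g}(F)-\hat P_n(F)|.\tag{18}$$

The choice can be made measurably from a countable subclass that is dense in total variation.

The class $\mathcal A$ has VC dimension at most $v=\binom{N+2L}{N}$. For a class of VC dimension at most $v$, the expected uniform deviation of the empirical measure is $O(\sqrt{v/n})$ [13, Chs. 3–4]. The triangle inequality then gives, for an absolute constant $C_0$,

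$$\mathbb E\,\mathrm{TV}(P_{\hat g},P_g)\le C_0\sqrt{v/n}.\tag{19}$$

For fixed $L$, the law of the observations is thus learned to fixed accuracy from $O(N^{2L})$ samples.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $N,L\ge2$ and $n\ge1$,*

$$\mathcal R_n(N,L)\le C\,L^{33N}\,n^{-1/(2L^N)}.$$

We use three published facts.

- If a polynomial mapping of $\mathbb R^N$ of order at most $L$ has a polynomial inverse, that inverse has order at most $L^{N-1}$ [9].
- If $Q$ has order at most $k$ and $F$ is a subset of positive volume of a convex body $\mathcal B\subset\mathbb R^N$, then $\sup_{\mathcal B}|Q|\le(4N\operatorname{vol}\mathcal B/\operatorname{vol}F)^k\sup_F|Q|$. This is the Brudnyi–Ganzburg inequality [14].
- A univariate polynomial of order at most $d$ satisfies $\max|Q'|\le(d^2/R)\max|Q|$ on $[-R,R]$. This is Markov's polynomial inequality [15].

*Proof.* Let $d=L^N$, so that $d\ge2^N\ge4$. The mapping $h=\hat g\circ g^{-1}$ is a polynomial bijection of order at most $d$, with constant absolute Jacobian determinant $\kappa$. We claim that, for every $\delta>0$ with $\mathrm{TV}(P_{\hat g},P_g)\le\delta$,

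$$\mathcal E(\hat g,g)\le d^{33}\delta^{1/d}.\tag{20}$$

Since $\mathcal E\le N\le d$, we may assume $\delta^{1/d}\le d^{-32}$.

The law of $h(s)$ is within total variation distance $\delta$ of $\gamma$. Changing variables gives

$$\mathbb E|e^{-H(s)}-1|\le2\delta,\qquad H(s)=\tfrac12\big(|h(s)|^2-|s|^2\big)-\ln\kappa.$$

So $|e^{-H}-1|\le8\delta$, and hence $|H|\le16\delta$, with probability at least $3/4$. Also $\Pr(|s|^2>4N)\le1/4$ and $\Pr(|h(s)|^2>4N)\le1/4+\delta$. Therefore

$$F=\{|H|\le16\delta,\ |s|^2\le4N,\ |h|^2\le4N\}$$

has $\gamma(F)\ge1/8$. Evaluating $H$ at a point of $F$ shows that $\ln\kappa\le2N+1$.

On the ball $\mathcal B$ of radius $2\sqrt N$, the Gaussian density varies by a factor $e^{2N}$. Hence $\operatorname{vol}\mathcal B/\operatorname{vol}F\le8e^{2N}$. Since $32Ne^{2N}\le d^7$, the Brudnyi–Ganzburg inequality gives $\sup_{\mathcal B}|H|\le16\delta\,d^{14d}$.

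Put $R=d^{-8}\delta^{-1/(2d)}\ge d^8$. Applying the same inequality on lines through the origin yields

$$\sup_{|s|\le R}|H(s)|\le16\delta(2d^7R)^{2d}\le\delta(d^8R)^{2d}=1.$$

Thus $|h(s)|^2\le R^2+4N+4\le4R^2$ for $|s|\le R$.

Let $J$ be the Jacobian matrix of $h$ at $0$, and write $h(s)=h(0)+Js+p(s)$. Applying Markov's polynomial inequality repeatedly along lines through the origin bounds the Taylor coefficients of $h$. It gives, for every $s$,

$$|p(s)|\le2R\sum_{j\ge2}\frac{(d^2|s|/R)^j}{j!}\le\frac{2d^4}{R}e^{|s|}.$$

Since $\mathbb Ee^{2|s|}\le e^4\,\mathbb Ee^{|s|^2/4}=e^42^{N/2}$,

$$\mathbb E|p(s)|^2\le d^{13}R^{-2}=d^{29}\delta^{1/d}\le1/64.\tag{21}$$

For a unit vector $a$, the law of $a^Th(s)$ is within $\delta$ of the standard normal law. An interval of length $1$ has standard normal probability below $0.4$. Hence $|a^T(h(s)-h(0))|\ge1/2$ with probability at least $1/2$. By (21),

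$$|J^Ta|\ge8^{-1/2}-1/8\ge1/5.$$

So $\|J^{-1}\|\le5$. Taking $A=J^{-1}$ and $b=-J^{-1}h(0)$ in (2) gives $\mathcal E\le25d^{29}\delta^{1/d}$, which proves (20).

Finally, $v\le(2L+1)^N\le d^3$. Jensen's inequality, (19) and (20) give

$$\mathbb E\,\mathcal E(\hat g,g)\le d^{33}\big(C_0d^{3/2}n^{-1/2}\big)^{1/d}\le Cd^{33}n^{-1/(2d)}.\qquad\square$$

**Corollary 1.** *Fix $\alpha\in(0,1)$, and let $n^*$ be the least $n$ with $\mathcal R_n(N,L)\le\alpha N$. There are $c,N_0>0$, depending only on $\alpha$, such that for all $N\ge N_0$ and $L\ge2$,*

$$\exp(L^{cN})<n^*\le\exp(L^{2N}).$$

*Proof.* For the lower bound, apply Theorem 1 with $(1-\alpha)/2$ in place of $\alpha$. For $d=L^N$ and $n=\lfloor e^{d^2}\rfloor$, Theorem 3 gives $\mathcal R_n\le2Cd^{33}e^{-d/2}$, which tends to zero. $\square$

## 4. NUMERICAL EXAMPLE

The following numbers are evaluations of the proved bounds, not simulations. Let $N=40$ and $L=2$, and take $q=m=\lambda=1$, $r=17$ and $B=512$.

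Thirty-six sensors carry the input and the registers of Lemma 2, with sufficiently small noise. Let $\ell(w)$ be the affine approximation of $\Omega$ in (13). The other four sensors form $(z_1,z_2)\in\mathbb C^2$. The two quadratic compensators are

$$g_0=\big(\xi(w),\ z_1,\ \sqrt2z_2-\ell(w)z_1\big),\qquad g_1=\big(\xi(w),\ \sqrt2z_1-\overline{\ell(w)}z_2,\ z_2\big).$$

Here $D=2^{17}$, so (14) gives $\eta<10^{-110}$. By (15), $2(1-\beta)>0.418$. Hence (5) gives

$$\mathcal R_n(40,2)>0.4\qquad\text{for all }n\le10^{94},$$

even if the compensator is known to be one of these two. By comparison, the parameter in the density estimation bound (19) is only $v=135\,751$.

## 5. DISCUSSION AND FUTURE WORKS

Gaussianity identifies a polynomial mixture with a polynomial inverse up to a linear mapping. However, a bound on the order of the compensator gives only a doubly exponential worst-case sample guarantee, and no change of cost function can improve this.

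The dependence on accuracy is also nearly determined. Let $\nu=\limsup_{n\to\infty}\ln n/\ln(1/\mathcal R_n)$, the exponent of the inverse error in the sample size. For $N\ge12$, Theorems 2 and 3 give

$$\tfrac12\max\{L^{\lfloor N/2\rfloor-3},(L-1)^{N-L-4}\}\le\nu\le2L^N.$$

For fixed $L$, this exponent grows exponentially in $N$, with a base between $\max(\sqrt L,L-1)$ and $L$. The exact base, and the best constant $c$ in Theorem 1, remain open.

The hard examples are special. The mixture $f$ has very high order. The sensors also satisfy polynomial relations with very high relative accuracy, through small noise or, in Theorem 1(ii), through a very large dynamic range. Our lower bounds therefore do not cover mixtures of bounded order, generic mixtures, or mixtures that are well conditioned after the observations are normalized. They also assume independent samples. It would be useful to know how much temporal correlation in the sources is needed to avoid the double exponential.
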